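\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seclem}[secthm]{Lemma}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secrem}[secthm]{Remark}
\newtheorem{secasm}[secthm]{Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\def\red{\hfill $\lhd$}
\allowdisplaybreaks

\begin{document}
\title{Krasovskii Passivity and the Minimax Transient Cost of Sampled-data Regulation and Output Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An incrementally passive sampled system has a shifted storage function, which measures distance from equilibrium, and a Krasovskii storage function, which measures speed. In this paper, we determine how much the second one is worth for control. The plant is unknown, except that both passivity properties are output strict with a known index and that its normalized initial distance and speed are at most $R$ and $V\le\sqrt2R$. When the equilibrium input is known, the least total squared output that a deterministic strictly causal controller can guarantee tends to exactly $V\sqrt{R^2-V^2/4}$ as the number of ports grows. A leaky integrator guarantees this value for any number of ports, whereas integral control guarantees nothing below $R^2$. When the equilibrium input is unknown, as in output consensus under constant disturbances, the value for many ports lies between $2RV$ and $2.6RV$. Finally, one nonlinear controller guarantees a constant multiple of $RV$ without knowing $R$ or $V$, and no finite-dimensional linear time-invariant controller does so.
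\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{assivity} allows one to regulate a plant without a model~\cite{Schaft}. Among its variants, Krasovskii passivity~\cite{KKS} places the dissipation inequality on the velocities of the port variables, which suits integral control and output consensus under unknown constant disturbances~\cite{KCFS}. Kawano, Moreschini, and Cucuzzella~\cite{KMC} extended this notion to sampled systems. They proved that an incrementally passive sampled system is both shifted passive and Krasovskii passive: one compares a trajectory with an equilibrium in the first case and with its own time shift in the second.

Such a system therefore has two storage functions at the same port, and either can be used to prove convergence. We ask what they give \emph{together}. Does the Krasovskii storage improve the transient that an implementable controller can guarantee for an unknown plant, and by how much? The answer is that the optimal guarantee is essentially the geometric mean of the two initial storages.

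\subsubsection*{Literature review}
The results of~\cite{KKS,KCFS,KMC} concern convergence, as do those on integral-type control of incrementally passive plants~\cite{JOGC,VLPW}. Sampled feedback equilibrium seeking~\cite{BLHB} treats prestabilized plants. Optimal controllers are available in closed form for classes of continuous-time linear passive networks~\cite{Pates}. Exact limits of arbitrary feedback laws are known for certain scalar uncertain systems~\cite{XG,Ho}, where the uncertainty is not described by passivity.

The closest quantitative results concern \emph{memoryless} plants. Regulating a memoryless, output strictly incrementally passive plant amounts to finding a fixed point of a nonexpansive map. Halpern's iteration~\cite{Halpern} then has residual at most $2R/(k+1)$ at step $k$~\cite{Lieder,Kim}, which is exactly optimal in high dimension~\cite{PR}; see~\cite{SPR} for an adaptive version and~\cite{Chen} for a recent account through Tikhonov regularization. These algorithms choose the whole argument of the map. A dynamic plant has a state that the controller can neither observe nor reset, and then no pointwise rate survives (Remark~\ref{rem:point}). We are not aware of an earlier minimax result for the transient cost in this case.

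Several tools are borrowed. Our optimal controller is Halpern's update with a constant weight, applied to the input only. Its analysis adds two dissipation inequalities, which amounts to using a Zames--Falb multiplier~\cite{ZF}. The lower bounds use the resisting oracle of~\cite{NY} and, for the exact bound, a shift operator as in~\cite{PR}. That nonlinear feedback can overcome limitations of linear feedback is familiar from reset control~\cite{BHC}.

\subsubsection*{Contributions}
We consider plants that are output strictly shifted passive and output strictly Krasovskii passive with a known index, and deterministic strictly causal controllers. With $R$ and $V$ bounding the normalized initial distance and speed, the results are as follows:
\begin{itemize}
\item For a known equilibrium input, we find the exact minimax total squared output in the limit of many ports, together with an optimal controller. Linear plants of order at most two are already worst.
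\item For an unknown equilibrium input and $V<2R$, we place this limit between $2RV$ and $\frac{3\sqrt3}{2}RV$. The upper bound yields a distributed output consensus controller.
\item We show that integral control gains nothing from a small $V$, and that a finite-dimensional linear time-invariant (LTI) controller loses at least a logarithmic factor if $V/R$ is unknown.
\item We construct a nonlinear controller that guarantees a constant multiple of $RV$ without knowing $R$ or $V$.
\end{itemize}
The upper bounds hold for nonlinear plants of any order and any number of ports. They need neither a compact invariant set nor future values of the state.

\subsubsection*{Organization}
Section~\ref{sec:pre} motivates and defines the problem. Sections~\ref{sec:known} and~\ref{sec:oc} treat known and unknown equilibrium inputs, and Section~\ref{sec:free} removes the knowledge of $R$ and $V$. Section~\ref{sec:ex} applies the results to port-Hamiltonian systems (PHSs) and DC microgrids, and Section~\ref{sec:con} concludes. The Appendices contain the proofs.

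\subsubsection*{Notation}
The Euclidean norm and its induced matrix norm are written $|\cdot|$, and $|x|_P^2:=x^\top Px$. For a sequence $a$ and a sampling period $\delta>0$, we write $\Delta_\delta a_k:=(a_{k+1}-a_k)/\delta$, $\nabla a_k:=a_k-a_{k-1}$, and $\|a\|^2:=\sum_{k\ge0}|a_k|^2$. Sequences are zero for $k<0$, so that $\nabla a_0=a_0$.

\section{Motivation and Problem Formulation}\label{sec:pre}

\subsection{Motivation}
Consider the linear PHS
\begin{align}\label{eq:phs}
\dot x=(\cJ-\cR)\cQ x+Bu+d,\qquad y=B^\top\cQ x,
\end{align}
where $\cJ=-\cJ^\top$, $\cQ\succ0$, $d$ is constant, and $\cR\succeq\rho BB^\top$ for some $\rho>0$. Hold the input at $u_k$ on $[k\delta,(k+1)\delta)$, and let $y_k$ be the mean of $y$ over this interval. This gives a sampled system
\begin{align}\label{eq:sys}
x_{k+1}=F(x_k,u_k),\qquad y_k=H(x_k,u_k),
\end{align}
in which $y_k$ is available in time to compute $u_{k+1}$, but not $u_k$. By Jensen's inequality, any two trajectories satisfy
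\begin{align}\label{eq:inc}
\Delta_\delta S_I(x_k,x_k')\le(u_k-u_k')^\top(y_k-y_k')-\rho|y_k-y_k'|^2
\end{align}
with $S_I(x,x')=\frac12|x-x'|_\cQ^2$. The implicit midpoint model used in~\cite{KMC} satisfies~\eqref{eq:inc} too.

Let $(x^*,u^*)$ be an equilibrium with zero output. As in~\cite[Section III-D]{KMC}, put
\begin{align}\label{eq:stor}
S_S(x):=S_I(x,x^*),\quad S_K(x,u):=\frac{S_I(x,F(x,u))}{\delta^2}.
\end{align}
Taking the primed trajectory to be the equilibrium, and then the time shift, gives
\begin{subequations}\label{eq:two}
\begin{align}
\Delta_\delta S_S(x_k)&\le(u_k-u^*)^\top y_k-\rho|y_k|^2,\label{eq:SP}\\
\Delta_\delta S_K(x_k,u_k)&\le(\Delta_\delta u_k)^\top\Delta_\delta y_k-\rho|\Delta_\delta y_k|^2.\label{eq:KP}
\end{align}
\end{subequations}
With $u_k\equiv u^*$, inequality~\eqref{eq:SP} yields the classical estimate
\begin{align}\label{eq:classic}
\delta\|y\|^2\le S_S(x_0)/\rho .
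\end{align}
This estimate does not improve with faster sampling. We want to know what~\eqref{eq:KP} adds to it.

\subsection{Definition}
From now on, a \emph{plant} is a system~\eqref{eq:sys} with an initial state $x_0\in\bR^n$ and with $u_k,y_k\in\bR^m$. Its order $n$ is arbitrary.

\begin{secasm}\label{asm}
There is $(x^*,u^*)$ with $F(x^*,u^*)=x^*$ and $H(x^*,u^*)=0$, and there are nonnegative functions $S_S$ and $S_K$, vanishing at this equilibrium, such that~\eqref{eq:two} holds along all trajectories. The constants $\delta,\rho>0$ are known.~\red
\end{secasm}

Replacing $u$, $y$, and $S_K$ by $\sqrt{\delta/(2\rho)}\,u$, $\sqrt{2\delta\rho}\,y$, and $\delta^2S_K$ reduces~\eqref{eq:two} to the case
\begin{align*}
\delta=1,\qquad\rho=1/2 .
\end{align*}
We use these units unless stated otherwise. The \emph{cost} is
\begin{align*}
J:=\|y\|^2 ,
\end{align*}
which is $2\rho$ times the left-hand side of~\eqref{eq:classic} in the original units.

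\begin{secdefn}
For $R,V>0$, the class $\cP_m(R,V)$ consists of the plants satisfying Assumption~\ref{asm} with
\begin{align*}
2S_S(x_0)+|u^*|^2&\le R^2,\\
2S_K(x_0,0)+|H(x_0,0)|^2&\le V^2 .
\end{align*}
Its subclass with $u^*=0$ is $\cP_m^0(R,V)$. A \emph{controller} is any sequence of maps $u_k=\kappa_k(y_0,\dots,y_{k-1})$. The \emph{minimax costs} are
\begin{align*}
J_m(R,V)&:=\inf_\kappa\sup_{\cP_m(R,V)}J,\\
J_m^0(R,V)&:=\inf_\kappa\sup_{\cP_m^0(R,V)}J.
\end{align*}
\red
\end{secdefn}

A known $u^*$ can be shifted to zero, so $\cP_m^0$ describes the situation of~\cite[Section IV]{KMC}, where $u^*$ is known and $x^*$ is not. The class $\cP_m$ also allows for unknown constant disturbances. Controllers may be nonlinear, discontinuous, and time varying, and may try to identify the plant.

We call a plant \emph{linear passive} if $F$ and $H$ are affine,~\eqref{eq:inc} holds with $S_I=\frac12|x-x'|^2$, and its storages are given by~\eqref{eq:stor}. All lower bounds below use linear passive plants. All upper bounds use only the summed form of~\eqref{eq:two}: if $u_0=0$, then for every $k\ge0$,
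\begin{subequations}\label{eq:bud}
\begin{align}
\sum_{j=0}^k\big(|y_j|^2-2(u_j-u^*)^\top y_j\big)&\le R^2-|u^*|^2,\label{eq:bud0}\\
Q_k:=\sum_{j=0}^k\big(|\nabla y_j|^2-2(\nabla u_j)^\top\nabla y_j\big)&\le V^2 .\label{eq:bud1}
\end{align}
\end{subequations}
Hence the results hold for every intermediate class, in particular for the incrementally passive plants.

\begin{secrem}\label{rem:point}
No uniform decay of $|y_k|$ can be guaranteed. Let $y_k=u_k+w_k$, where $w$ is the output of a delay line that holds a single pulse $\pm c$ and releases it at time $T$. This is a linear passive plant in $\cP_1^0(c,\sqrt2c)$. As $u_T$ cannot depend on the sign, $|y_T|\ge c$ for one of the two signs, however large $T$ is. This is why we study the total cost.~\red
\end{secrem}

\section{Minimax Regulation with a Known Equilibrium Input}\label{sec:known}

\subsection{Main Result}
For $V\le\sqrt2R$, define
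\begin{align*}
\Gamma(R,V)&:=V\sqrt{R^2-V^2/4},\\
\lambda(R,V)&:=\frac{\sqrt{4R^2-V^2}-V}{\sqrt{4R^2-V^2}+V}\in[0,1).
\end{align*}
For $V>\sqrt2R$, put $\Gamma:=R^2$ and $\lambda:=0$. In both cases $\Gamma\le RV$. We consider the leaky integrator
\begin{align}\label{eq:leak}
u_{k+1}=\lambda(u_k-y_k),\qquad u_0=0 .
\end{align}

\begin{secthm}\label{thm:exact}
Let $R,V>0$, $\lambda=\lambda(R,V)$, and $\Gamma=\Gamma(R,V)$.
\begin{itemize}
\item[(a)] For every $m$, the controller~\eqref{eq:leak} achieves $J\le\Gamma$ on $\cP_m^0(R,V)$.
\item[(b)] Let $N\ge1$ be an integer and $m\ge2N$. For every controller, there is a linear passive plant of order at most two in $\cP_m^0(R,V)$ for which
\begin{align*}
J\ge\Big(1-\big(1+N(1-\lambda^2)\big)\lambda^{2N}\Big)\Gamma .
\end{align*}
\end{itemize}
Consequently, $\lim_{m\to\infty}J_m^0(R,V)=\Gamma(R,V)$.
\end{secthm}
\begin{IEEEproof}
See Appendix~\ref{app:exact}.
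\end{IEEEproof}

\subsection{Interpretation}
Letting $V\to\infty$ shows that no feedback improves~\eqref{eq:classic} uniformly on the basis of shifted passivity alone. Letting $R\to\infty$ shows that the Krasovskii storage alone gives no finite guarantee uniformly in $m$. Together they do much better. Return to the original units, and suppose that $H(x_0,0)=0$ and $\delta^2S_K\le2S_S$, with both storages evaluated initially. The optimal guarantee then reads
\begin{align*}
\delta\|y\|^2\le\frac{\delta}{\rho}\sqrt{S_K\Big(S_S-\frac{\delta^2}{4}S_K\Big)},
\end{align*}
which is of first order in $\delta$ for fixed storages.

In the worst plant, the free response has amplitude proportional to $(k+1)\lambda^k$, and feedback can reduce its square at time $k$ by at most the factor $k+1$. The resulting extremal problem is a discrete analogue of the one for the hydrogen atom, whose radial ground state is $re^{-r}$.

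\section{Regulation and Output Consensus under Unknown Constant Disturbances}\label{sec:oc}

\subsection{Main Result}
If $u^*$ is unknown, integral action is needed. We give one third of the gain to an integrator and the rest to the leaky integrator:
\begin{align}\label{eq:pi}
\left\{\begin{aligned}
\xi_{k+1}&=\xi_k-\tfrac13y_k, &\xi_0&=0,\\
\eta_{k+1}&=\lambda(\eta_k-\tfrac23y_k), &\eta_0&=0,\\
u_k&=\xi_k+\eta_k .
\end{aligned}\right.
\end{align}

\begin{secthm}\label{thm:oc}
Let $R,V>0$.
\begin{itemize}
\item[(a)] For every $m$, the controller~\eqref{eq:pi} with $\lambda=\lambda(\sqrt3R,V)$ achieves $J\le\frac{3\sqrt3}{2}RV$ on $\cP_m(R,V)$.
\item[(b)] If $V<2R$, then $\liminf_{m\to\infty}J_m(R,V)\ge2RV$, even if the class is restricted to memoryless linear passive plants.
\end{itemize}
\end{secthm}
\begin{IEEEproof}
See Appendix~\ref{app:oc}.
\end{IEEEproof}

Since $\Gamma\le RV$, not knowing $u^*$ at least doubles the limiting minimax cost when $V<2R$.

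\subsection{Output Consensus}\label{sec:cons}
Let $E$ be the incidence matrix of a connected communication graph, scaled so that $|E|\le1$. Suppose that a network satisfies~\eqref{eq:inc} and has an equilibrium $(x^*,E\chi^*)$ at which $E^\top y=0$. Put
\begin{align*}
u_k=E\chi_k,\qquad e_k=E^\top y_k .
\end{align*}
Then $(u-u')^\top(y-y')=(\chi-\chi')^\top(e-e')$ and $|e-e'|\le|y-y'|$. Thus, the system from $\chi$ to $e$ satisfies~\eqref{eq:inc}, and hence Assumption~\ref{asm}. Applied to this system, the controller~\eqref{eq:pi} runs separately on each edge. Theorem~\ref{thm:oc}(a) bounds the total disagreement $\|e\|^2$, and in particular gives output consensus from every initial state.

If $E$ is instead a matrix whose columns form an orthonormal basis of the disagreement subspace, the lower bounds transfer as well. Indeed, any plant $\chi\mapsto e$ then arises from the network defined by $\chi=E^\top u$ and $y=Ee$, which has the same storage functions.

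\section{Control without Knowledge of the Storages}\label{sec:free}
The pole $\lambda$ depends on $V/R$, which depends on the plant and its initial state. In this section, we ask whether one controller can achieve a cost of order $RV$ for all $R$ and $V$.

\subsection{Limitations of Linear Controllers}
By an \emph{LTI controller} we mean $u=-K(z)y$, started at rest, with $K$ real rational and strictly proper.

\begin{secthm}\label{thm:lti}
Let $m\ge1$.
\begin{itemize}
\item[(a)] For the integral controller $u_{k+1}=u_k-\gamma y_k$, $u_0=0$, with any $\gamma\ge0$, one has $\sup_{\cP_m^0(R,V)}J\ge R^2$ for all $R,V>0$.
\item[(b)] Let $0<\nu\le1$. If an LTI controller achieves $J\le CRV$ on $\cP_m^0(R,V)$ whenever $V\ge\nu R$, then
\begin{align*}
C\ge\frac1\pi\Big(1+\log\frac\pi\nu\Big).
\end{align*}
In particular, no LTI controller achieves $J\le CRV$ for all $R,V$ with a finite $C$.
\end{itemize}
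\end{secthm}
\begin{IEEEproof}
See Appendix~\ref{app:lti}.
\end{IEEEproof}

\subsection{A Tuning-free Controller}
The quantity $Q_k$ in~\eqref{eq:bud1} can be computed from the port signals and never exceeds $V^2$. We use it to update a speed estimate $\omega_k$ by doubling, and we also keep a distance estimate $\ell_k$. With $b_k:=u_k-y_k$, $u_0=0$, and $\omega_{-1}=\ell_{-1}=0$, $v_{-1}=0$, the controller is
\begin{subequations}\label{eq:ad}
\begin{align}
\omega_k&=\begin{cases}\sqrt{Q_k}&\text{if }Q_k>4\omega_{k-1}^2,\\ \omega_{k-1}&\text{otherwise,}\end{cases}\\
\ell_k&=\max\Big\{\ell_{k-1}+\frac{|v_{k-1}|^2}{2\omega_k},\ |b_k|-\omega_k\Big\},\label{eq:ell}\\
u_{k+1}&=\frac{\ell_k}{\ell_k+\omega_k}\,b_k,\qquad v_k=b_k-u_{k+1}.
\end{align}
\end{subequations}
While $\omega_k=0$, we set $\ell_k=0$ and $u_{k+1}=v_k=0$. This lasts exactly as long as all measured outputs are zero.

\begin{secthm}\label{thm:free}
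For every $m$ and all $R,V>0$, the following hold.
\begin{itemize}
\item[(a)] The controller~\eqref{eq:ad} achieves $J\le114\,RV$ on $\cP_m^0(R,V)$.
\item[(b)] Let $\hat u$ be the output of~\eqref{eq:ad} when it is driven by $\sqrt{2/3}\,y$, and let $\xi$ be as in~\eqref{eq:pi}. Then $u=\xi+\sqrt{2/3}\,\hat u$ achieves $J\le297\,RV$ on $\cP_m(R,V)$.
\end{itemize}
\end{secthm}
\begin{IEEEproof}
See Appendix~\ref{app:free}.
\end{IEEEproof}

The controller~\eqref{eq:ad} is~\eqref{eq:leak} with a moving pole. In general, moving the pole injects Krasovskii storage into the plant. The update~\eqref{eq:ell} is chosen so that this injection telescopes while $\omega_k$ is constant, however much $\ell_k$ grows. The constants have not been optimized. Unlike~\eqref{eq:pi}, this controller uses norms taken over all ports.

\section{Example}\label{sec:ex}
Consider the PHS~\eqref{eq:phs} under exact sampling, in the original units, with $\cR\succ0$ and $B$ of full column rank. Suppose that it rests at a consensus steady state, whose input we absorb into $d$, and that $d$ changes at $t=0$. The DC gain $B^\top(\cR-\cJ)^{-1}B$ has a positive definite symmetric part. Hence a new equilibrium $(x^*,E\chi^*)$ as in Section~\ref{sec:cons} exists, and we may take
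\begin{align*}
R^2=|x_0-x^*|_\cQ^2+\frac{\delta}{2\rho}|\chi^*|^2 .
\end{align*}
On the first sampling interval the input is constant, so
\begin{align*}
|\dot x(t)|_\cQ^2+2\rho\int_0^t|\dot y|^2\le|\dot x(0)|_\cQ^2 .
\end{align*}
Since $E^\top y(0)=0$, the Cauchy--Schwarz inequality gives
\begin{align*}
|x_1-x_0|_\cQ^2+2\delta\rho|e_0|^2
&\le\delta\int_0^\delta\Big(|\dot x(t)|_\cQ^2+2\rho\int_0^t|\dot y|^2\Big)dt\\
&\le\delta^2|\dot x(0)|_\cQ^2 .
\end{align*}
Thus, we may take $V=\delta|\dot x(0)|_\cQ$, and Theorem~\ref{thm:oc}(a) yields
\begin{align}\label{eq:grid}
\delta\|e\|^2\le\frac{3\sqrt3}{4\rho}\,\delta\,R\,|\dot x(0)|_\cQ
\end{align}
for every $\delta>0$.

The buck converter network of~\cite[Section VI-B]{KMC} has this form when its loads consist of positive conductances and constant currents. There, $e$ is the current-sharing error and $\rho$ is the smallest filter resistance. After steps $\Delta I_i$ in the load currents, $|\dot x(0)|_\cQ^2=\sum_i(\Delta I_i)^2/C_i$, where $C_i$ are the filter capacitances. The bound~\eqref{eq:grid} holds for the continuous-time network under zero-order hold and requires no restriction on its time constants.

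\section{Conclusion}\label{sec:con}
For output strictly passive sampled plants, the shifted and Krasovskii storages together give a worst-case transient cost of order $RV$, whereas integral control cannot guarantee less than $R^2$. For a known equilibrium input, we have found the exact minimax cost in the limit of many ports. The order $RV$ can be achieved without tuning by nonlinear feedback, but not by LTI feedback. Two questions remain open: the exact constant in Theorem~\ref{thm:oc}, and the minimax cost for a fixed small number of ports, where identification may help.

\appendices
\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Put $\bar V:=\min\{V,\sqrt2R\}$. The definitions of $\lambda$ and $\Gamma$ are equivalent to
\begin{align}\label{pf:par}
\bar V^2=2R^2\frac{(1-\lambda)^2}{1+\lambda^2},\qquad\Gamma=R^2\frac{1-\lambda^2}{1+\lambda^2}.
\end{align}

\subsection{Upper Bound}
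Let $b_k:=u_k-y_k$. For $u^*=0$, the inequalities~\eqref{eq:bud} read
\begin{subequations}\label{pf:sc}
\begin{align}
\sum_{j=0}^k(|b_j|^2-|u_j|^2)&\le R^2,\label{pf:sc0}\\
Q_k=\sum_{j=0}^k(|\nabla b_j|^2-|\nabla u_j|^2)&\le V^2 .
\end{align}
\end{subequations}
Under~\eqref{eq:leak}, $u_j=\lambda b_{j-1}$ for all $j$. Hence $(1-\lambda^2)\|b\|^2\le R^2$ and $(1-\lambda^2)\|\nabla b\|^2\le V^2$. Since $y_j=\lambda b_{j-1}-b_j$,
\begin{align*}
J=(1-\lambda)^2\|b\|^2+\lambda\|\nabla b\|^2\le\frac{(1-\lambda)^2R^2+\lambda V^2}{1-\lambda^2}.
\end{align*}
We have $\lambda V^2=\lambda\bar V^2$, so the right-hand side equals $\Gamma$ by~\eqref{pf:par}. This proves (a).

\subsection{Lower Bound}
The next lemma is the resisting oracle argument of~\cite{NY}, with a time-varying source added.

\begin{seclem}\label{lem:hide}
Let $\cK_0\subset\dots\subset\cK_N=\bR^N$ be subspaces with $\dim\cK_j=j$. Let $h\in\cK_1$, and let $D\in\bR^{N\times N}$ satisfy $D\cK_j\subset\cK_{j+1}$ for $j<N$. Let $w$ be a real sequence and $m\ge2N$. For every controller, there is $U\in\bR^{m\times N}$ with $U^\top U=I$ such that the closed loop with
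\begin{align}\label{pf:hard}
y_k=U(DU^\top u_k+w_kh)
\end{align}
satisfies $|y_k|\ge|w_k|\dist(h,D\cK_k)$ for $0\le k<N$.
\end{seclem}
\begin{IEEEproof}
Take an orthonormal basis $g_0,\dots,g_{N-1}$ with $\cK_j=\spn\{g_0,\dots,g_{j-1}\}$. We choose $f_k=Ug_k$ and $y_k$ recursively. Given $f_j$ and $y_j$ for $j<k$, the controller determines $u_0,\dots,u_k$. Since $2k+1<m$, there is a unit vector $f_k$ orthogonal to $f_0,\dots,f_{k-1}$ and to $u_0,\dots,u_k$. Put
\begin{align*}
p_k:=\sum_{j<k}(f_j^\top u_k)g_j\in\cK_k .
\end{align*}
Then $Dp_k+w_kh\in\cK_{k+1}$, where $U$ is already defined, and we set $y_k:=U(Dp_k+w_kh)$.

When the recursion ends, $f_j\perp u_k$ for all $j\ge k$, so $U^\top u_k=p_k$. The constructed signals are therefore the first $N$ steps of the closed loop with~\eqref{pf:hard}. The estimate follows from $|y_k|=|Dp_k+w_kh|$.
\end{IEEEproof}

Let $\mathbf e_0,\dots,\mathbf e_{N-1}$ be the standard basis of $\bR^N$. Define $Z\mathbf e_j:=\mathbf e_{j+1}$ for $j<N-1$ and $Z\mathbf e_{N-1}:=0$. We apply the lemma with
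\begin{align*}
&D=I-Z,\quad h=\mathbf e_0,\quad\cK_j=\spn\{\mathbf e_0,\dots,\mathbf e_{j-1}\},\\
&w_k=c(k+1)\lambda^k,\quad c^2=R^2\frac{(1-\lambda^2)^3}{1+\lambda^2},
\end{align*}
where $0^0:=1$. Summing the series and using~\eqref{pf:par} gives
\begin{align}\label{pf:w}
\|w\|^2=R^2,\quad\sum_{k\ge0}w_kw_{k+1}=\frac{2\lambda R^2}{1+\lambda^2},\quad\|\nabla w\|^2=\bar V^2 .
\end{align}

We first realize~\eqref{pf:hard} as a plant. The left shifts of $w$ span a space of dimension at most two. Take this space, with the norm $\|\cdot\|$, as the Euclidean state space. Let $x_0=w$, let $x_{k+1}$ be the left shift of $x_k$, and read $w_k$ in~\eqref{pf:hard} as the first entry of $x_k$. For any state and input, put $p=U^\top u_k$. Since $Zp\perp\mathbf e_0$,
\begin{align*}
|y_k|^2-2u_k^\top y_k&=|Zp-w_k\mathbf e_0|^2-|p|^2\\
&\le w_k^2=|x_k|^2-|x_{k+1}|^2 .
\end{align*}
By linearity,~\eqref{eq:inc} holds, so the plant is linear passive with equilibrium $(0,0)$. Moreover, $2S_S(x_0)=\|w\|^2$ and $2S_K(x_0,0)+|H(x_0,0)|^2=\|\nabla w\|^2$. By~\eqref{pf:w}, it belongs to $\cP_m^0(R,V)$.

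For $k<N$, every vector in $\mathbf e_0+D\cK_k$ is supported on the first $k+1$ coordinates, and its coordinates sum to one. Hence $\dist(\mathbf e_0,D\cK_k)^2\ge1/(k+1)$, and
\begin{align*}
J\ge\sum_{k<N}\frac{w_k^2}{k+1}&=\Gamma(1-\lambda^2)^2\sum_{k<N}(k+1)\lambda^{2k}\\
&=\Gamma\Big(1-\big(1+N(1-\lambda^2)\big)\lambda^{2N}\Big).
\end{align*}
This proves (b).\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:oc}}\label{app:oc}

\subsection{Upper Bound}
The integrator reduces an unknown $u^*$ to a known one.

\begin{seclem}\label{lem:lift}
Let $(u,y)$ satisfy~\eqref{eq:bud} with $u_0=0$, and let $\xi$ be as in~\eqref{eq:pi}. Then $\hat u:=\sqrt{3/2}\,(u-\xi)$ and $\hat y:=\sqrt{2/3}\,y$ satisfy~\eqref{eq:bud} with $(u^*,R,V)$ replaced by $(0,\sqrt3R,V)$.
\end{seclem}
\begin{IEEEproof}
From $\xi_{j+1}=\xi_j-y_j/3$, we get
\begin{align*}
|\hat y_j|^2-2\hat u_j^\top\hat y_j
&=|y_j|^2-2(u_j-u^*)^\top y_j\\
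&\quad+3|\xi_j-u^*|^2-3|\xi_{j+1}-u^*|^2 .
\end{align*}
The partial sums are at most $R^2+2|u^*|^2\le3R^2$, where $|u^*|\le R$ on $\cP_m(R,V)$. Likewise,
\begin{align*}
|\nabla\hat y_j|^2-2(\nabla\hat u_j)^\top\nabla\hat y_j
&=|\nabla y_j|^2-2(\nabla u_j)^\top\nabla y_j\\
&\quad+3|\nabla\xi_j|^2-3|\nabla\xi_{j+1}|^2 .
\end{align*}
Since $\nabla\xi_0=0$, these partial sums are at most $V^2$.
\end{IEEEproof}

Under~\eqref{eq:pi}, $\hat u_{k+1}=\lambda(\hat u_k-\hat y_k)$ and $\hat u_0=0$. The proof of Theorem~\ref{thm:exact}(a) used only~\eqref{eq:bud}, so
\begin{align*}
J=\tfrac32\|\hat y\|^2\le\tfrac32\Gamma(\sqrt3R,V)\le\tfrac{3\sqrt3}{2}RV .
\end{align*}

\subsection{Lower Bound}
Fix $q\in(0,1)$ and $N$. For $0\le j<N$, define
\begin{align*}
a_j:=V\sqrt{(1-q)q^j},\qquad h_j:=\sum_{i=j}^{N-1}a_i\mathbf e_i,
\end{align*}
so that $|h_j|^2=V^2(q^j-q^N)$. Let $\Sigma$ be the skew-symmetric matrix with $\Sigma_{ij}=a_i/(2a_j)$ for $i>j$. Put $W:=\frac12I+\Sigma$, $D:=W^{-1}$, $\cK_0:=\{0\}$, and
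\begin{align*}
\cK_k&:=\spn\{h_0,\dots,h_{k-1}\}\\
&\phantom{:}=\spn\{\mathbf e_0,\dots,\mathbf e_{k-2},h_{k-1}\},\quad 1\le k\le N.
\end{align*}
We have $a_jW\mathbf e_j-h_j/2\in\spn\{\mathbf e_0,\dots,\mathbf e_{j-1}\}$. Thus, $W$ maps $\spn\{\mathbf e_0,\dots,\mathbf e_{k-1}\}$ into $\cK_k$, and onto it by dimension. For $k<N$, it follows that
\begin{align*}
D\cK_k=\spn\{\mathbf e_0,\dots,\mathbf e_{k-1}\}\subset\cK_{k+1}
\end{align*}
and $\dist(h_0,D\cK_k)=|h_k|$.

Apply Lemma~\ref{lem:hide} with $h=h_0$ and $w\equiv1$. For $m\ge2N$ and any controller, it gives a memoryless plant $y=U(DU^\top u+h_0)$ with
\begin{align*}
J\ge\sum_{k<N}|h_k|^2,
\end{align*}
and this sum tends to $V^2/(1-q)$ as $N\to\infty$. Since $W+W^\top=I$, we have $2p^\top Dp=|Dp|^2$ for all $p$. Hence the plant is linear passive with zero storages. Its output at $u=0$ has norm $|h_0|\le V$, and its output vanishes at $u^*=-UWh_0$.

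It remains to bound $|u^*|$. Direct computation gives
\begin{align*}
(Wh_0)_j=\frac{a_j}{2}\Big(1+j-\frac{q-q^{N-j}}{1-q}\Big).
\end{align*}
The weights $(1-q)q^j$ have mean $q/(1-q)$ and variance $q/(1-q)^2$. By dominated convergence,
\begin{align*}
\lim_{N\to\infty}|u^*|^2=R_q^2:=\frac{V^2}{4}\Big(1+\frac{q}{(1-q)^2}\Big).
\end{align*}
If $R_q<R$, the plant lies in $\cP_m(R,V)$ for large $N$. Therefore,
\begin{align*}
\liminf_{m\to\infty}J_m(R,V)\ge\frac{V^2}{1-q}\ge\frac{V^2\sqrt{1-q+q^2}}{1-q}=2R_qV .
\end{align*}
As $q$ runs over $(0,1)$, $R_q$ increases continuously from $V/2$ to infinity. Letting $R_q\uparrow R$ proves (b).\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:lti}}\label{app:lti}
It suffices to treat $m=1$: a plant that uses only the first port and returns zero on the others sees only the entry $K_{11}$. By scaling, we also take $R=1$. Put $L(z):=1+2K(z)$ and $p_k:=u_k-y_k/2$. Then $L(\infty)=1$ and $p=-Ly/2$.

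\begin{seclem}\label{lem:res}
Let $\theta\in(0,\pi)$, $V\ge\theta$, and suppose that $e^{i\theta}$ is not a pole of $L$. Then $\sup_{\cP_1^0(1,V)}J$ is at least $1/\re L(e^{i\theta})$ if $\re L(e^{i\theta})>0$, and is infinite otherwise.
\end{seclem}
\begin{IEEEproof}
Let $\Theta$ be the rotation of $\bR^2$ by $\theta$, and let $\mathbf e$ be a unit vector. For $\varepsilon>0$, consider
\begin{align*}
x_{k+1}=\Theta(x_k+\varepsilon p_k\mathbf e),\quad y_k=\varepsilon\mathbf e^\top x_k+\tfrac{\varepsilon^2}{2}p_k,\quad x_0=\mathbf e .
\end{align*}
The output equation can be solved for $y_k$, and $|x_{k+1}|^2-|x_k|^2=2p_ky_k=2u_ky_k-y_k^2$. So the plant is linear passive. As $\varepsilon\to0$, $|x_1-x_0|^2+y_0^2\to4\sin^2(\theta/2)<V^2$. Hence it belongs to $\cP_1^0(1,V)$ for small $\varepsilon$.

Let $Y$ be the $z$-transform of the closed-loop output, and let
\begin{align*}
G(z):=\sum_{k\ge0}\frac{\cos k\theta}{z^{k}}=\frac12\Big(\frac{z}{z-e^{i\theta}}+\frac{z}{z-e^{-i\theta}}\Big).
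\end{align*}
Then $Y=\varepsilon G-\varepsilon^2(G-\frac12)LY/2$, that is,
\begin{align*}
\frac1{\varepsilon Y}=\frac1{\varepsilon^2G}+\Big(1-\frac1{2G}\Big)\frac L2 .
\end{align*}
At $z=e^{i\theta+\varepsilon^2s}$, the right-hand side tends to $2s+L(e^{i\theta})/2$, locally uniformly in $s\in\mathbb C$.

If $\re L(e^{i\theta})<0$, Hurwitz's theorem gives a pole of $Y$ in $|z|>1$ for small $\varepsilon$, and then $J=\infty$. Otherwise, we use $J\ge\frac1\pi\int_0^\pi|Y(e^{i\vartheta})|^2d\vartheta$, which is Parseval's identity when $J$ is finite. Substituting $\vartheta=\theta+\varepsilon^2t$ and applying Fatou's lemma gives
\begin{align*}
\liminf_{\varepsilon\to0}J\ge\frac1\pi\int_{-\infty}^\infty\frac{4\,dt}{|4it+L(e^{i\theta})|^2}=\frac1{\re L(e^{i\theta})},
\end{align*}
where $1/0:=\infty$.
\end{IEEEproof}

For the integral controller, $K=\gamma/(z-1)$ and $\re L(e^{i\theta})=1-\gamma\le1$. Lemma~\ref{lem:res} with a small $\theta$ proves (a).

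Under the hypothesis of (b), the lemma gives
\begin{align}\label{pf:reL}
\re L(e^{i\theta})\ge\frac1{C\max\{\nu,\theta\}}
\end{align}
for all but finitely many $\theta\in(0,\pi)$. Next, for $\beta>0$, consider
\begin{align*}
x_{k+1}=0,\qquad y_k=\beta p_k+\sqrt\beta\,x_k,\qquad x_0=1 .
\end{align*}
This plant is linear passive because $2p_ky_k+x_k^2\ge0$. It lies in $\cP_1^0(1,V)$ for large $V$, so its cost is finite. Its output has transform $\sqrt\beta/(1+\beta L/2)$. Hence $L$ takes no negative real value in $|z|>1$. By the open mapping theorem, it has no zero or pole there either.

Therefore, $\arg L$ is a bounded harmonic function on $\{|z|>1\}\cup\{\infty\}$. By~\eqref{pf:reL} and conjugate symmetry, its boundary values lie in $[-\pi/2,\pi/2]$ except at finitely many points. So $\re L\ge0$ in $|z|>1$. The mean of $\re L$ over each circle of radius greater than one is $L(\infty)=1$. Fatou's lemma and~\eqref{pf:reL} now give
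\begin{align*}
1\ge\frac1\pi\int_0^\pi\re L(e^{i\theta})\,d\theta\ge\frac{1+\log(\pi/\nu)}{\pi C}.
\end{align*}
This proves (b).\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}
We prove (a) using only~\eqref{pf:sc}. Item (b) then follows from Lemma~\ref{lem:lift}, since $\frac32\sqrt3\cdot114<297$.

Put $s_k:=|v_k|^2$ and $\varphi_k:=\ell_k/\omega_k$, with $\varphi_k:=0$ while $\omega_k=0$. By~\eqref{eq:ad},
\begin{align}
&u_{k+1}=\varphi_kv_k,\quad b_k=(1+\varphi_k)v_k,\quad y_k=-\nabla u_{k+1}-v_k,\label{pf:id}\\
&Q_k\le4\omega_k^2,\qquad\omega_k\le V,\qquad|v_k|\le\omega_k .\nonumber
\end{align}
Moreover, $|v_k|=\omega_k$ whenever the second entry attains the maximum in~\eqref{eq:ell}.

Call a maximal interval of times on which $\omega_k$ is constant and positive a \emph{phase}. The output is zero before the first phase. The value of $\omega_k$ more than doubles from one phase to the next, so these values sum to at most $2V$. It thus suffices to show that a phase with value $\omega$ contributes at most $57R\omega$ to $J$.

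\emph{Step 1: the distance estimate is bounded.}
By~\eqref{pf:sc0} and~\eqref{pf:id},
\begin{align*}
|b_k|^2+\sum_{j<k}(1+2\varphi_j)s_j\le R^2 .
\end{align*}
Hence $|b_k|$, $|u_k|$, and $|v_k|$ are at most $R$. Since $\omega_k\ge\omega_{k-1}$ and $s_{k-1}\le\omega_k^2$, the update~\eqref{eq:ell} gives
\begin{align*}
\ell_k^2\le\max\big\{R^2,\ \ell_{k-1}^2+(\varphi_{k-1}+\tfrac14)s_{k-1}\big\}.
\end{align*}
By induction, $\ell_k^2\le R^2+\frac12\sum_{j<k}(1+2\varphi_j)s_j\le\frac32R^2$. Thus, in a phase with value $\omega$, the sequence $\varphi_k$ is nondecreasing and
\begin{align}\label{pf:phi}
0\le\varphi_k\le\Phi:=\frac{5R}{4\omega}.
\end{align}

\emph{Step 2: dissipation within a phase.}
Consider a phase with first time $t$ and value $\omega$, and let $k>t$ belong to it. Put $M_k:=|\nabla u_{k+1}|^2-Q_k$. From $\nabla b_k=\nabla u_{k+1}+\nabla v_k$ and~\eqref{pf:id},
\begin{align*}
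M_{k-1}-M_k&=|\nabla b_k|^2-|\nabla u_{k+1}|^2\\
&=(1+\varphi_k+\varphi_{k-1})|\nabla v_k|^2+\nabla\varphi_k\nabla s_k .
\end{align*}
By~\eqref{eq:ell},
\begin{align}\label{pf:dphi}
\nabla\varphi_k\ge\frac{s_{k-1}}{2\omega^2}.
\end{align}
If this inequality is strict, then $s_k=\omega^2$ and hence $\nabla s_k\ge0$. In either case,
\begin{align*}
\nabla\varphi_k\nabla s_k&\ge\frac{s_{k-1}\nabla s_k}{2\omega^2}=\frac{s_k^2-s_{k-1}^2-(\nabla s_k)^2}{4\omega^2}\\
&\ge\frac{s_k^2-s_{k-1}^2}{4\omega^2}-|\nabla v_k|^2,
\end{align*}
where we used $|\nabla s_k|\le2\omega|\nabla v_k|$. Summing and using $s_t\le\omega^2$, we obtain, for every $k\ge t$ in the phase,
\begin{align}\label{pf:M}
M_k+2\sum_{j=t+1}^k\varphi_{j-1}|\nabla v_j|^2\le M_t+\frac{\omega^2}{4}.
\end{align}

\emph{Step 3: changes of phase.}
We show by induction over the phases that the right-hand side of~\eqref{pf:M} is at most $12\omega^2$. For the first phase, $M_{t-1}=0$. For a later one, the induction hypothesis gives $M_{t-1}\le12\omega_{t-1}^2\le3\omega^2$. Since $Q_t=\omega^2$,
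\begin{align*}
|\nabla b_t|^2=Q_t+M_{t-1}\le4\omega^2 .
\end{align*}
Also, $|\nabla v_t|\le\omega+\omega_{t-1}\le\frac32\omega$. Hence $|\nabla u_{t+1}|\le\frac72\omega$ and $M_t\le\frac{45}4\omega^2$, which completes the induction. Adding $Q_k\le4\omega^2$ to~\eqref{pf:M} yields
\begin{align}\label{pf:key}
|\nabla u_{k+1}|^2+2\sum_{j=t+1}^k\varphi_{j-1}|\nabla v_j|^2\le16\omega^2
\end{align}
throughout the phase.

\emph{Step 4: the cost of a phase.}
For $t<j\le k$, we have $\nabla u_{j+1}=\varphi_{j-1}\nabla v_j+(\nabla\varphi_j)v_j$. Take the inner product with $\nabla u_{j+1}$, and use Young's inequality together with $|\nabla u_{j+1}|\le4\omega$ and $|v_j|\le\omega$. This gives
\begin{align*}
|\nabla u_{j+1}|^2\le\varphi_{j-1}^2|\nabla v_j|^2+8\omega^2\nabla\varphi_j .
\end{align*}
By~\eqref{pf:phi} and~\eqref{pf:key},
\begin{align*}
\sum_{j=t+1}^k|\nabla u_{j+1}|^2\le8\omega^2\Phi+8\omega^2\Phi=20R\omega .
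\end{align*}
By~\eqref{pf:dphi} and $|v_k|\le\min\{R,\omega\}$,
\begin{align*}
\sum_{j=t+1}^ks_j\le2\omega^2\Phi+s_k\le\tfrac72R\omega .
\end{align*}
Finally, $|y_t|\le5\omega$ by~\eqref{pf:id} and~\eqref{pf:key}, and $|y_t|\le|u_t|+|b_t|\le2R$. Therefore,
\begin{align*}
\sum_{j=t}^k|y_j|^2\le10R\omega+2\big(20+\tfrac72\big)R\omega=57R\omega
\end{align*}
for every $k$ in the phase, whether the phase is finite or not.\hfill\IEEEQED

\end{document}
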